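# Noisy QAOA for Maximum Cut Is Trainable at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quantum Approximate Optimization Algorithm (QAOA) on $n$ qubits is called trainable when polynomially many evaluations of its objective function bring the optimization error down to a constant. Song et al. modeled the objective as a Gaussian process and obtained a trainable depth that grows with the noise strength $q$, although it remains $O(\sqrt{\log n})$ in the range they analyze. We ask at what depth trainability ends when $q$ is held fixed. For Maximum Cut on unweighted bounded-degree graphs under local depolarizing noise, we show that it never ends. Our first result is that the optimal circuit is nearly idle: at every depth, its cost angles satisfy $\sum_j\sin^2\gamma_j=O(q^{-3})$. Our second result is that $n^{o(1)}$ evaluations suffice to come within any additive constant of the global maximum, at every depth and for arbitrarily weak fixed noise. Polynomially many suffice whenever $q\ge(\ln n)^{-1/100}$. Both results hold for every graph in the class, with no statistical assumption on the landscape.

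## I. Introduction

QAOA [1] is a leading variational algorithm for constraint satisfaction problems. A quantum device runs $p$ rounds of two alternating evolutions, and a classical optimizer tunes the $2p$ angles from estimates of the objective function. The cost of the algorithm depends on how many estimates the optimizer needs. Training variational circuits is NP-hard in general [2], and numerical evidence points to superpolynomially many local optima of QAOA at logarithmic depth [3].

Song, Wu, Qin, Wen, Wang and Gao [4] studied this cost by treating the objective as a sample from a Matérn Gaussian process. For Maximum Cut under local Pauli noise of strength $q$, they obtained trainability at depth $O(\log n/\log(1/q))$. Their formal range is $1/\mathrm{poly}(n)\le q\le n^{-1/\sqrt{\log n}}$, where this depth is $O(\sqrt{\log n})$. They observed that the bound increases with $q$ and suggested that noise hides local optima. This raises a question: *when the noise strength stays fixed, at what depth does trainability end?*

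Only intermediate depths are in doubt. A constant number of angles can be optimized globally [5], and far beyond depth $\log n$ the landscape is so flat that any angles will do [6,7]. When $p$ is a small multiple of $\log n$, however, the objective varies by $n^{\Omega(1)}$, light cones can have polynomial size, and grid search gives only the bound $n^{O(\log n)}$. One cannot assume that noise simplifies the whole landscape, because weakly noisy circuits of logarithmic depth can compute reliably [6].

In this work, we prove that there is no depth limit under depolarizing noise. We first locate the maximum. The gain over a random cut decays exponentially in $\sum_j\sin^2\gamma_j$, in addition to its unavoidable decay with depth. Optimal angles therefore keep this sum bounded. We then show that the region where it is bounded splits into $n^{o(1)}$ cells, on each of which the objective is uniformly close to a known function space of dimension $n^{o(1)}$. Regression in these spaces finds the maximum.

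Section II defines the model, and Section III describes the optimizer. Section IV locates the optimal parameters, and Section V bounds the number of evaluations. Section VI compares the results with earlier work. Complete proofs are in the appendices.

## II. Noisy Quantum Approximate Optimization Algorithm

Let $G=(V,E)$ be a simple graph on $n$ vertices with all degrees between $1$ and $d$. It need not be regular. Throughout, $C$ and $c$ denote positive constants that depend only on $d$. They may change from line to line unless they carry a subscript.

The cost and mixing Hamiltonians are

$$H_1=\frac12\sum_{uv\in E}(\mathbb I-Z_uZ_v),\qquad H_2=\sum_{v\in V}X_v .$$

**Definition 1 (Local depolarizing channel).** For $0<q\le1/8$, let $\mathcal N=\bigotimes_v\mathcal N_v$, where

$$\mathcal N_v(\rho)=(1-3q)\rho+q\,(X_v\rho X_v+Y_v\rho Y_v+Z_v\rho Z_v).$$

We write $\mu=(1-4q)^2$. Then $\mu\ge1/4$, $\mu\le1-6q$ and $\mu\le e^{-8q}$.

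The circuit starts from $\rho_0=(|+\rangle\langle+|)^{\otimes n}$. Round $j$ applies $e^{-i\gamma_jH_1}$, then $\mathcal N$, then $e^{-i\beta_jH_2}$, then $\mathcal N$. This is the model of Ref. [4] with the three Pauli errors equally likely. The objective $\tilde f_q(\theta)$ is the expectation of $H_1$ in the output state, where $\theta=(\gamma_1,\beta_1,\dots,\gamma_p,\beta_p)\in[0,2\pi]^{2p}$.

**Definition 2 (Advantage and action).** The advantage over a random cut and the action of $\theta$ are

$$A(\theta)=\tilde f_q(\theta)-\frac{|E|}{2},\qquad S(\theta)=\sum_{j=1}^p\sin^2\gamma_j .$$

An evaluation returns $\tilde f_q(\theta)$ plus an independent centered $\sigma$-subgaussian error. This includes the Gaussian errors of Ref. [4]. It also includes the average of $n^2$ measured cut values, for which $\sigma\le d/4$. The optimization error of $\theta$ is $\max\tilde f_q-\tilde f_q(\theta)$, so a constant error means a constant number of edges.

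## III. Optimizing QAOA through Finite-Rank Models

### A. Cells and Features

Write $\gamma_j=x_j+\pi h_j$ with $x_j\in[-\pi/2,\pi/2)$ and $h_j\in\mathbb Z$. Define the accumulated mixing angles

$$\varphi_j^0=2\sum_{l\ge j}\beta_l,\qquad \varphi_j^1=2\sum_{l\ge j}(-1)^{h_1+\dots+h_l}\beta_l .$$

Fix an integer $N\ge1$, a cutoff $L>0$ and a resolution $0<\eta\le c_1q^3/2$, where $c_1$ is specified in Appendix D. Each vector $\mathbf k$ of $p$ nonnegative integers with $\sum_jk_j\le N$ defines a *cell*

$$\Omega_{\mathbf k}=\{\theta:\ |\sin\gamma_j|\le(k_j+1)\eta\ \text{ for all } j\}.$$

There are at most $(p+1)^N$ cells. They cover every $\theta$ with $S(\theta)\le N\eta^2$, since $k_j=\lfloor|\sin\gamma_j|/\eta\rfloor$ gives $\sum k_j\le\sum k_j^2\le N$.

Call round $j$ *loud* if $k_l>0$ for some $j\le l\le j+N$, and *quiet* otherwise. At most $N(N+1)$ rounds are loud. Assign the weights

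$$s_j=\begin{cases}\ln(c_1q^3/\eta)& j\text{ quiet},\\ c_1q\,e^{-qN}& j\text{ loud}.\end{cases}\tag{1}$$

Let $\mathcal V_{\mathbf k}$ be the space of real functions on $\Omega_{\mathbf k}$ in the span of

$$\exp\Big(i\sum_j\xi_j\cdot(x_j,\varphi_j^0,\varphi_j^1)\Big),\qquad \xi_j\in\mathbb Z^3,\quad\sum_js_j\|\xi_j\|_1\le5L.\tag{2}$$

Neither the cells nor these spaces depend on the edges of $G$.

### B. Selection of Points

Let $S_*$ be the bound on the optimal action from Theorem 1, and let $L_0$ be a sufficiently large constant depending on $d$. For a target error $\epsilon$ and failure probability $\delta$, set

$$L=\max\{4\ln(dn/\epsilon),\,q^{-100},\,L_0\},\quad \alpha=\frac{\ln(q^{-1}\ln L)}{\ln L},\quad \eta=L^{-1/7},\quad N=\lceil S_*/\eta^2\rceil,\tag{3}$$

$$r=1+\big\lfloor512\,\sigma^2\epsilon^{-2}e^{102\alpha L}\big(52\alpha L+\ln(2/\delta)\big)\big\rfloor .$$

**Algorithm 1.**

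1. If $p>L/q$, return $\theta=0$.
2. For each cell, take a basis $\phi_1,\dots,\phi_R$ of $\mathcal V_{\mathbf k}$. Choose $\theta_1,\dots,\theta_R\in\Omega_{\mathbf k}$ for which $|\det(\phi_i(\theta_l))|$ is at least half its supremum.
3. Average $r$ evaluations at each chosen point. Let $\hat f_{\mathbf k}\in\mathcal V_{\mathbf k}$ interpolate the averages.
4. Return a point $\theta\in\Omega_{\mathbf k}$ for which $\hat f_{\mathbf k}(\theta)$ is within $\epsilon/2$ of the supremum over all cells and points.

The algorithm has a Bayesian reading. A Gaussian prior on $\mathcal V_{\mathbf k}$ is a Gaussian process of finite rank. In the limit of large prior variance, the determinant governs the information gain and $\hat f_{\mathbf k}$ is the posterior mean. Our guarantee does not assume that the objective is drawn from this prior. The choice of points is the standard barycentric spanner [8].

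## IV. Main Results I: Locating the Optimal Parameters of the Noisy QAOA Circuit

### A. Transport Property of Nearly Mixed States

Let $\tau_v$ replace qubit $v$ by the normalized partial trace, and let $\partial_v=\mathrm{id}-\tau_v$. With $\|\cdot\|$ the operator norm, define

$$\|O\|_2^2=2^{-n}\,\mathrm{Tr}\,O^2,\qquad \ell(O)=\max_v\|\partial_vO\|,\qquad b(O)=\max_v\sum_{u\ne v}\|\partial_u\partial_vO\| .$$

The entropy deficit of a state is $D(\rho)=n\ln2+\mathrm{Tr}[\rho\ln\rho]$.

The quantum Marton inequality [9] bounds the expectation of a traceless $O$ in terms of $\ell(O)\sqrt{nD(\rho)}$. Entangling gates can increase $\ell$, but they preserve $\|\cdot\|_2$. We therefore need a version whose leading term involves only $\|O\|_2$.

**Lemma 1.** For every $n$-qubit state $\rho$ with deficit $D$ and every traceless Hermitian $O$,

$$|\mathrm{Tr}[\rho O]|^2\le4D\,\|O\|_2^2+23\sqrt n\,D^{3/2}\,\ell(O)\big(\ell(O)+b(O)\big).$$

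*Proof Sketch.* Reveal the qubits one at a time and bound each increment through the Hellinger distance. This leaves the expectation of a sum of squared increments, to which we apply Marton's argument. Details are in Appendix B.

### B. Action of the Optimal Parameters

**Theorem 1 (Informal).** At every depth,

$$|A(\theta)|\le C\,n\mu^p\,e^{-cq^3S(\theta)}\quad\text{for all }\theta,\qquad\text{while}\qquad\max_\theta A(\theta)\ge c\,n\mu^p .$$

Every global maximum point therefore has action at most $S_*=O(q^{-3})$.

*Proof Sketch.* Evolve the observable backward through the circuit. By spin-flip symmetry, its only weight-one Pauli components are the $X_v$, and these decay most slowly under noise. Each cost block moves part of them to higher weight, which causes an extra loss of Hilbert–Schmidt norm. We stop at a time when the forward state is nearly mixed and the backward observable is still smooth. Lemma 1 then turns the loss of norm into a loss of advantage. The lower bound comes from idling until the last round. The formal statement and proof are in Appendix C.

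A cost block with $\sin\gamma_j=0$ is a product of single-qubit Pauli operators. For any fixed tolerance, all but a bounded number of cost angles in an optimal circuit are thus close to such a non-entangling value. A schedule with action proportional to $p$, such as a linear ramp with fixed endpoints, achieves an exponentially small fraction of the optimal advantage.

## V. Main Results II: Analyzing the Trainability at Every Depth

### A. Approximation Property of the Noisy QAOA Objective Function

**Lemma 2.** For every cell there is a function $g\in\mathcal V_{\mathbf k}$ such that

$$|\tilde f_q(\theta)-g(\theta)|\le dn\,e^{-L}\qquad\text{for all }\theta\in\Omega_{\mathbf k}.$$

*Proof Sketch.* A weak two-qubit gate followed by noise is a mixture of pure noise and a rarely applied two-qubit channel. The support of a backward-evolved edge observable then follows a branching process, which is subcritical outside a few rounds. The Fourier degree in round $j$ is controlled by the number of branchings in that round. An exponential moment bound shows that frequencies outside Eq. (2) can be discarded. Details are in Appendix D.

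### B. Number of Evaluations

**Theorem 2 (Informal).** Fix $d$, $\epsilon$, $\sigma$ and any $q\in(0,1/8]$. At every depth $p$, Algorithm 1 reaches optimization error at most $\epsilon$ with high probability using

$$n^{O(\log\log\log n/\log\log n)}=n^{o(1)}$$

evaluations. If $q$ decreases with $n$ but $q\ge(\ln n)^{-1/100}$, it uses $\mathrm{poly}(n)$ evaluations.

*Proof Sketch.* If $p>L/q$, the landscape is flat to within $\epsilon$. Otherwise Theorem 1 places the maximum in a cell. Almost all rounds are quiet and carry a large weight, so few frequencies satisfy Eq. (2). By Lemma 2, interpolation recovers the objective uniformly on every cell. The formal statement and proof are in Appendix E.

Like Ref. [4], Theorem 2 counts evaluations and not classical processing time. When the graph is given, the same analysis also yields time bounds that require no quantum device.

**Corollary 1.** Fix $d$ and a rational $q\in(0,1/8]$.

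1. At any $\theta$ with $S(\theta)\le S_*$, and hence at every global maximum point, a randomized classical algorithm estimates $\tilde f_q(\theta)$ to within $\epsilon$ in time $\mathrm{poly}(n,p,1/\epsilon)$.
2. A classical algorithm finds parameters with optimization error at most $\epsilon$ in time $O(p)+(n/\epsilon)^{O(\log\log(n/\epsilon))}$.

## VI. Discussion

The closest earlier work falls into two groups:

1. Guarantees for the global optimization of variational circuits.
2. Bounds on noisy circuits and methods for simulating them.

In the first group, Ref. [4] supplies our question and our criterion for trainability. Its guarantee relies on a Gaussian process model and restricts the depth. Sakos et al. [5] give a polynomial-time global approximation scheme for a constant number of parameters by reconstructing a trigonometric polynomial. Such reconstruction was also studied in Ref. [10]. Theorem 2 allows any number of parameters. In particular, it covers logarithmic depths at which the optimal advantage is $n^{\Omega(1)}$ and must be matched to inverse-polynomial relative accuracy.

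In the second group, entropy and transport methods [9,11,12] give the bound $|A|\le Cn\mu^p$, regardless of the angles. The angle-dependent factor in Theorem 1 is the new part, and it is what locates the maximum. Pauli-path methods simulate noisy variational circuits at arbitrarily weak noise on average over independent angles [13]. Such an average says little about the maximum, which here lies in a region of exponentially small relative volume. González-García, Cirac and Trivedi [14] go beyond the average case when non-Clifford gates are sparse, as in QAOA routed onto a planar device. Corollary 1 needs neither random angles nor routing.

The representation of noisy circuits by percolation goes back to Aharonov [15], and Trivedi and Cirac [16] use it when noise dominates the interaction. Here the interaction strength is unrestricted. Optimality itself forces it to be weak in almost every round. The step in Lemma 1 that applies a first-order inequality to a variance proxy is familiar from classical higher-order concentration [17].

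Global depolarizing noise leaves optimal parameters unchanged [18], and small simulations show approximately the same behavior under local noise [19]. Ref. [20] studies how noise resilience depends on the parameters. Theorem 1 shows that no schedule with action proportional to $p$ can remain near-optimal under local depolarizing noise once $p\gg q^{-3}$.

## VII. Conclusion

At any fixed depolarizing strength $q\in(0,1/8]$, QAOA for Maximum Cut on bounded-degree graphs is trainable at every depth. The noise confines the maximum to nearly idle circuits, whose landscape can be learned from $n^{o(1)}$ evaluations. This concerns training and not solution quality, since the optimal advantage is only $\Theta(n\mu^p)$. The bounds are asymptotic, and we have not optimized their constants.

Two cases remain open. Our polynomial bound does not cover noise much weaker than $(\ln n)^{-1/100}$, which asymptotically includes the formal range of Ref. [4]. We also do not treat general Pauli channels. The proofs use that the noise commutes with the mixer and that no Pauli operator decays more slowly than $X$. Both properties fail when $Z$ errors dominate.

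## Appendix A: Related Definitions

### 1. Local Differences

The maps $\tau_v$ are commuting orthogonal projections for the Hilbert–Schmidt inner product, and they contract the operator norm. Hence $\|\partial_vO\|\le2\|O\|$. We write $\tau_J=\prod_{v\in J}\tau_v$ and identify $V$ with $\{1,\dots,n\}$.

Let $\mathcal E$ be the space of traceless Hermitian operators that commute with $X^{\otimes n}$. The weight-one Pauli part of $O\in\mathcal E$ has the form $\sum_vo_vX_v$, and we set $a(O)=\max_v|o_v|$. Telescoping gives

$$\partial_vO=o_vX_v+\sum_{u\ne v}\tau_{\{w<u,\;w\ne v\}}\,\partial_u\partial_vO,$$

so

$$\ell(O)\le a(O)+b(O)\qquad(O\in\mathcal E).\tag{A1}$$

### 2. Entropy Contraction

The channel $\mathcal M=\mathcal N^2$ is the tensor product of the maps $\mathcal M_v=\mu\,\mathrm{id}+(1-\mu)\tau_v$. It multiplies a Pauli string of weight $w$ by $\mu^w$. We use the following published result ([21]; Theorem 2.2 and Corollary 3.4 of [22]): for every $n$ and every $n$-qubit state $\rho$,

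$$D(\mathcal M(\rho))\le\mu^2D(\rho).\tag{A2}$$

### 3. Rotating Frame

The channel $\mathcal N$ commutes with conjugation by any product of single-qubit unitaries. The two noise layers of a round therefore merge into $\mathcal M$.

The operator $e^{-i\pi H_1}=\prod_vZ_v^{\deg v}$ is such a product. Split off $e^{-i\pi h_jH_1}$ from each cost block and move it to the end of the circuit, where it commutes with $H_1$. The $l$-th mixer becomes

$$B_l=\prod_v\exp\big(-i(-1)^{(h_1+\dots+h_l)\deg v}\beta_lX_v\big).$$

Now move all mixers to the start, where they fix $\rho_0$. This conjugates the $j$-th cost block by $B_p\cdots B_j$. Up to a phase, that block becomes

$$U_j=\prod_{uv\in E}e^{ix_jZ_{j,u}Z_{j,v}/2},\qquad Z_{j,v}=Z_v\cos\varphi-Y_v\sin\varphi,$$

where $\varphi=\varphi_j^0$ for even $\deg v$ and $\varphi=\varphi_j^1$ for odd $\deg v$. Define

$$\rho_j=\mathcal M(U_j\rho_{j-1}U_j^\dagger),\qquad O_p=-\frac12\sum_{uv\in E}Z_uZ_v,\qquad O_{j-1}=U_j^\dagger\mathcal M(O_j)U_j .$$

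For $0\le t\le p$, these definitions and Eq. (A2) give

$$A(\theta)=\mathrm{Tr}[\rho_tO_t],\qquad D(\rho_t)\le n\mu^{2t}.\tag{A3}$$

Since $Z_{j,v}$ anticommutes with $X_v$, every gate commutes with $X^{\otimes n}$. Thus $O_t\in\mathcal E$ for all $t$. The same anticommutation gives

$$U_j^\dagger X_vU_j=X_v\prod_{u:\,uv\in E}\big(\cos x_j+i\sin x_j\,Z_{j,u}Z_{j,v}\big).\tag{A4}$$

## Appendix B: Proof of Lemma 1

Write $\tau_{>v}=\tau_{\{v+1,\dots,n\}}$ and put

$$\omega_v=\tau_{>v}\rho,\qquad\Delta_v=\tau_{>v}\partial_vO .$$

Then $\omega_0=\mathbb I/2^n$ and $\omega_n=\rho$. Let $D_v$ be the relative entropy of $\omega_v$ with respect to $\omega_{v-1}=\tau_v\omega_v$. It equals the difference of their entropies, so $\sum_vD_v=D$. The operators $\Delta_v$ are mutually orthogonal and sum to $O$.

Because $\tau_{>v}\Delta_v=\Delta_v$ and $\tau_v\Delta_v=0$, we have $\mathrm{Tr}[\rho\Delta_v]=\mathrm{Tr}[(\omega_v-\omega_{v-1})\Delta_v]$. Let $P$ and $Q$ be the distributions of the outcome $y$ when $\Delta_v$ is measured in $\omega_v$ and in $\omega_{v-1}$. The Hellinger bound and data processing give

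$$\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2\le\mathrm{KL}(P\|Q)\le D_v .$$

By the Cauchy–Schwarz inequality,

$$|\mathrm{Tr}[\rho\Delta_v]|^2\le D_v\sum_yy^2\big(\sqrt{P(y)}+\sqrt{Q(y)}\big)^2\le2D_v\,\mathrm{Tr}[(\omega_v+\omega_{v-1})\Delta_v^2].$$

The operator $\Delta_v^2$ acts only on the first $v$ qubits. The last trace therefore equals $\mathrm{Tr}[\rho W_v]$, where $W_v=\Delta_v^2+\tau_v(\Delta_v^2)$. With $W=\sum_vW_v$, a second use of Cauchy–Schwarz gives

$$|\mathrm{Tr}[\rho O]|^2\le2D\,\mathrm{Tr}[\rho W].\tag{B1}$$

Orthogonality gives $\mathrm{Tr}[\omega_0W]=2\|O\|_2^2$. Since $\omega_u-\omega_{u-1}=\partial_u\omega_u$, Pinsker's inequality yields

$$\mathrm{Tr}[\rho W]-2\|O\|_2^2=\sum_u\mathrm{Tr}[(\omega_u-\omega_{u-1})\,\partial_uW]\le\ell(W)\sum_u\sqrt{2D_u}\le\ell(W)\sqrt{2nD}.\tag{B2}$$

It remains to bound $\ell(W)$. The map $\partial_u$ annihilates $(\tau_u\Delta_v)^2$, so

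$$\|\partial_u(\Delta_v^2)\|\le2\|\Delta_v^2-(\tau_u\Delta_v)^2\|\le4\|\Delta_v\|\,\|\partial_u\Delta_v\|\le4\,\ell(O)\,\|\partial_u\partial_vO\| .$$

The same bound holds for $\partial_u\tau_v(\Delta_v^2)$. Summing over $v$, including $v=u$, gives $\ell(W)\le8\,\ell(O)(\ell(O)+b(O))$. The lemma follows from Eqs. (B1) and (B2), since $16\sqrt2<23$. ∎

## Appendix C: Proof of Theorem 1

**Theorem 1 (Formal).** For each $d$ there are constants $C,c,C_*>0$ such that, for every graph with degrees between $1$ and $d$, every $q\in(0,1/8]$, every $p\ge1$ and every $\theta$,

$$|A(\theta)|\le Cn\mu^pe^{-cq^3S(\theta)},\qquad\max A\ge cn\mu^p .$$

Every global maximum point satisfies $S(\theta)\le S_*:=C_*q^{-3}$.

### 1. Outline of the Proof Procedure

Let $S_t=\sum_{j>t}\sin^2\gamma_j$. Lemma 3 shows that $\|O_t\|_2/\mu^{p-t}$ decays exponentially in $S_t$. Lemma 4 shows that the similarly normalized local differences grow at most exponentially in $S_t$. In Lemma 1, the local differences carry an extra power of the entropy deficit, which offsets their growth for a suitable $t$. Lemma 5 supplies the lower bound.

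### 2. Proof Details

**Lemma 3.** For $0\le t\le p$, we have $\|O_t\|_2^2\le dn\,\mu^{2(p-t)}e^{-qS_t}$.

*Proof.* All norms in this proof are Hilbert–Schmidt norms on $\mathcal E$ or the operator norms they induce. Let $\mathcal P$ project onto the span of the $X_v$, and let $\mathcal U_j(O)=U_j^\dagger OU_j$. Let $\mathcal R$ multiply each Pauli string of weight $w$ by $\mu^{(w-1)/2}$. Then $\mathcal M=\mu\mathcal R^2$ on $\mathcal E$, and $\|\mathcal R\|\le1$.

In the expansion of Eq. (A4), every term except $(\cos x_j)^{\deg v}X_v$ has weight at least two. Hence $\|\mathcal P\mathcal U_j\mathcal P\|\le\cos x_j$. Any two orthogonal projections satisfy $\|\mathcal P+\mathcal Q\|\le1+\|\mathcal P\mathcal Q\|$. Apply this with $\mathcal Q=\mathcal U_j^{-1}\mathcal P\mathcal U_j$. For every unit vector $F\in\mathcal E$, the numbers

$$z=\|(1-\mathcal P)F\|_2^2,\qquad z'=\|(1-\mathcal P)\mathcal U_jF\|_2^2$$

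then satisfy $z+z'\ge1-\cos x_j\ge\frac12\sin^2\gamma_j$.

We also have $\|\mathcal R^{-1}F\|_2^2\ge1+(1-\mu)z$ and $\|\mathcal R\mathcal U_jF\|_2^2\le1-(1-\mu)z'$. Since $1+y\ge e^{y/2}$ on $[0,1]$,

$$\frac{\|\mathcal R\mathcal U_jF\|_2^2}{\|\mathcal R^{-1}F\|_2^2}\le e^{-(1-\mu)(z+z')/2}\le e^{-q\sin^2\gamma_j}.$$

Thus $\|\mathcal R\mathcal U_j\mathcal R\|^2\le e^{-q\sin^2\gamma_j}$. For $t<p$,

$$O_t=\mu^{p-t}\,\mathcal U_{t+1}\mathcal R\,(\mathcal R\mathcal U_{t+2}\mathcal R)\cdots(\mathcal R\mathcal U_p\mathcal R)\,\mathcal R\,O_p .$$

The claim follows from $\|O_p\|_2^2=|E|/4\le dn/8$ and $S_{t+1}\ge S_t-1$. The case $t=p$ is immediate. ∎

**Lemma 4.** For $0\le t\le p$, we have $\ell(O_t)+b(O_t)\le C\mu^{p-t}e^{CS_t/q}$.

*Proof.* Since $\partial_v\mathcal M_v=\mu\partial_v$ and each $\mathcal M_v$ contracts the operator norm,

$$a(\mathcal MO)=\mu\,a(O),\qquad b(\mathcal MO)\le\mu^2b(O).\tag{C1}$$

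Split $E$ into at most $2d$ matchings. Let $\mathcal G=\prod_e\mathcal G_e$ be the backward action of the gates of one matching in a round with angle $x$. Write $\mathcal G_e=\mathrm{id}+\mathcal K_e$, so that $\|\mathcal K_eO\|\le|x|\,\|O\|$. For $e=vv'$, the map $\mathcal K_e$ annihilates operators that act trivially on $e$. Therefore

$$\mathcal K_e=\mathcal K_e(\partial_v+\tau_v\partial_{v'}).\tag{C2}$$

Fix $O\in\mathcal E$, and abbreviate $a=a(O)$ and $b=b(O)$.

*Weight-one part.* The coefficient of $X_v$ is unchanged if $v$ is unmatched. If $e=vv'$ is in the matching, the new weight-one term at $v$ is $\tau_{v'}\mathcal G_e\tau_{V\setminus e}O$. Here

$$\tau_{V\setminus e}O=o_vX_v+o_{v'}X_{v'}+O',\qquad O'=\tau_{V\setminus e}\partial_v\partial_{v'}O,\qquad\|O'\|\le b .$$

The map $\tau_{v'}\mathcal G_e$ sends $X_v$ to $X_v\cos x$, sends $X_{v'}$ to $0$, and sends $O'$ to $\tau_{v'}\mathcal K_eO'$. Hence

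$$a(\mathcal GO)\le a+|x|\,b.\tag{C3}$$

*Second differences.* By Eq. (C2), $\partial_v\mathcal G_e=\mathcal A_v\partial_v+\mathcal B_v\partial_{v'}$. The maps $\mathcal A_v$ and $\mathcal B_v$ act only on $e$ and have norms at most $1+\chi$ and $\chi$, where $\chi=2|x|$. Write $M_{uv}=\|\partial_u\partial_vO\|$.

Gates that contain neither $u$ nor $v$ commute with $\partial_u\partial_v$ and preserve the norm. For $u\notin\{v,v'\}$ this gives

$$\|\partial_u\partial_v\mathcal GO\|\le(1+\chi)^2M_{uv}+\chi(1+\chi)(M_{u'v}+M_{uv'})+\chi^2M_{u'v'},$$

where $u'$ is the partner of $u$, and terms with a missing partner are omitted. For $u=v'$, Eq. (C2) gives $\|\partial_{v'}\partial_v\mathcal GO\|\le M_{v'v}+8|x|\,\ell(O)$. Summing over $u$ and using Eq. (A1),

$$b(\mathcal GO)\le(1+4|x|)^2b+8|x|(a+b).\tag{C4}$$

*Iteration.* Put $a_t=a(O_t)/\mu^{p-t}$ and $b_t=b(O_t)/\mu^{p-t}$. Apply Eq. (C1), followed by Eqs. (C3) and (C4) for each matching. As $|x_j|\le\pi/2$, we obtain

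$$a_{j-1}\le(1+Cx_j^2)a_j+C|x_j|b_j,\qquad b_{j-1}\le C|x_j|a_j+(\mu+C|x_j|)b_j .$$

Squaring and adding,

$$a_{j-1}^2+b_{j-1}^2\le(1+Cx_j^2)a_j^2+C|x_j|a_jb_j+(\mu^2+C|x_j|)b_j^2 .$$

Now use $C|x_j|a_jb_j\le qb_j^2+C^2x_j^2a_j^2/q$, together with $C|x_j|\le q+C^2x_j^2/q$ and $\mu^2+2q\le1$. This yields

$$a_{j-1}^2+b_{j-1}^2\le(1+Cx_j^2/q)(a_j^2+b_j^2).$$

Finally, $a_p=0$, $b_p\le d/2$ and $x_j^2\le(\pi^2/4)\sin^2\gamma_j$. Iterating and applying Eq. (A1) proves the lemma. ∎

**Lemma 5.** We have $\max A\ge n\mu^p/(16(2^d+1))$.

*Proof.* Work with the original circuit, and set all angles before round $p$ to zero. The state entering round $p$ is $\bigotimes_v(\mathbb I+mX_v)/2$ with $m=\mu^{p-1}$. Take $\gamma_p=\pi/4$. Immediately after the last cost block, each edge satisfies

$$\langle Z_uZ_v\rangle=0,\qquad\langle Y_uZ_v\rangle=-m\sin\gamma_p\,(\cos\gamma_p)^{\deg u-1}\le-m\,2^{-d/2},$$

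and likewise with $u$ and $v$ exchanged. Also $|\langle Y_uY_v\rangle|\le m$. Indeed, this expectation would vanish if qubit $u$ entered maximally mixed, and that replacement changes the input by $m$ in trace norm.

The mixer replaces $Z$ by $Z\cos2\beta_p+Y\sin2\beta_p$, and the noise contributes a factor $\mu^2$. Each edge therefore adds at least

$$\tfrac12\mu^{p+1}\sin2\beta_p\,\big(2\cdot2^{-d/2}\cos2\beta_p-\sin2\beta_p\big)$$

to the advantage when $0\le\beta_p\le\pi/4$. For $\tan2\beta_p=2^{-d/2}$, this equals $\mu^{p+1}/(2(2^d+1))$. Use $|E|\ge n/2$ and $\mu\ge1/4$. ∎

*Proof of Theorem 1.* Apply Lemma 1 to $\rho_t$ and $O_t$. By Eq. (A3) and Lemmas 3 and 4, there is $C_1\ge1$ such that, for every $0\le t\le p$,

$$A(\theta)^2\le Cn^2\mu^{2p}\Big(e^{-qS_t}+\mu^te^{C_1S_t/q}\Big).\tag{C5}$$

Let $t$ be the least integer with $C_1S_t\le q^2t$. It exists because $S_p=0$. The second term in parentheses is then at most $e^{-7qt}$.

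If $t\ge1$, minimality gives $S_t\ge S_{t-1}-1\ge q^2t/C_1-2$. The resulting lower bound on $S_t$ is trivial if $t=0$. Both terms are therefore at most $Ce^{-q^3t/C_1}$.

Since $S(\theta)\le t+S_t\le2t$, Eq. (C5) gives

$$|A(\theta)|\le Cn\mu^pe^{-q^3S(\theta)/(4C_1)} .$$

Comparison with Lemma 5 bounds the action of every global maximum point by $C_*q^{-3}$. ∎

## Appendix D: Proof of Lemma 2

Fix a cell and put

$$\nu_j=\min\{1,\ d^2(k_j+1)\eta/q^2\}.$$

In round $j$, declare each edge *open* with probability $\nu_j$ and each vertex *marked* with probability $1-\mu$. All choices are independent.

For a fixed edge $u_0v_0$, start from $\Lambda_p=\{u_0,v_0\}$ and proceed backward. Let $m_j$ be the number of open edges of round $j$ that meet $\Lambda_j$. Let $\Lambda_{j-1}$ consist of the endpoints of those edges and the unmarked vertices of $\Lambda_j$. The *history* $\mathcal H$ records these edges and the sets $\Lambda_j$. Its law is the same for all $\theta$ in the cell.

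**Lemma 6.** There are real trigonometric polynomials $g_{\mathcal H}$ in the variables $(x_j,\varphi_j^0,\varphi_j^1)_{j\le p}$ such that, on $\Omega_{\mathbf k}$,

$$\mathrm{Tr}[\rho_pZ_{u_0}Z_{v_0}]=\mathbb E\,g_{\mathcal H},\qquad|g_{\mathcal H}|\le1 .$$

Every frequency of $g_{\mathcal H}$ satisfies $\|\xi_j\|_1\le5m_j$ for all $j$.

*Proof.* Consider round $j$ in the joint eigenbasis of the operators $Z_{j,v}$.

*Splitting the noise.* Let $\zeta=1-4q/d$, so that $\zeta^d\ge\sqrt\mu$. Let $\mathcal Z_v$ be the dephasing channel that multiplies the off-diagonal entries of qubit $v$ by $\zeta$. Then $\mathcal M_v=\mathcal M_v'\mathcal Z_v^{\deg v}$, where $\mathcal M_v'$ has Pauli eigenvalues $(\mu\zeta^{-\deg v},\mu\zeta^{-\deg v},\mu)$. This map is a unital channel because $2\mu\zeta^{-\deg v}\le2\sqrt\mu\le1+\mu$.

The round thus consists of the maps $\Psi_e(x_j)$ for all edges, followed by $\bigotimes_v\mathcal M_v'$. Here $\Psi_{uv}(x)$ is the gate on $uv$ followed by $\mathcal Z_u\mathcal Z_v$.

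*Decomposing an edge.* The map $\Psi_e(x)$ is entrywise multiplication by a Hermitian $4\times4$ matrix $\Gamma(x)$ with unit diagonal. We have

$$\Gamma(0)=\begin{pmatrix}1&\zeta\\ \zeta&1\end{pmatrix}^{\otimes2}\succeq\frac{16q^2}{d^2}\,\mathbb I,\qquad\|\Gamma(x)-\Gamma(0)\|\le2|x|\le\pi|\sin x|\quad(|x|\le\pi/2).$$

The second bound holds because each row changes in two entries, each by at most $|x|$.

On the cell, the matrix $\Gamma(0)+(\Gamma(x_j)-\Gamma(0))/\nu_j$ is therefore positive semidefinite. If $\nu_j=1$, it is simply $\Gamma(x_j)$. It has unit diagonal, so entrywise multiplication by it is a unital channel $\Phi_e$, and

$$\Psi_e(x_j)=(1-\nu_j)\Psi_e(0)+\nu_j\Phi_e .$$

Apply $\Phi_e$ on open edges and $\Psi_e(0)$ on the others. All these entrywise maps commute, so the dephasing from closed edges can be merged with the maps $\mathcal M_v'$. At a vertex with no open edge, the merged map is exactly $\mathcal M_v$. Replace it by $\tau_v$ if the vertex is marked and by the identity otherwise. The average of the resulting random circuit is the original circuit.

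*Following the observable.* Evolve $Z_{u_0}Z_{v_0}$ backward through one realization. Suppose it is supported in $\Lambda_j$ on reaching round $j$. The single-qubit maps remove the marked vertices that have no open edge. The adjoint maps of open edges disjoint from $\Lambda_j$ may be applied next, and they act trivially. The remaining $m_j$ maps leave the support inside $\Lambda_{j-1}$.

Let $g_{\mathcal H}$ be the final expectation in $\rho_0$. It depends on the realization only through $\mathcal H$. Its absolute value is at most one because all the maps are channels.

The variables of round $j$ enter through $m_j$ edge maps, each of degree one in $x_j$, and through the change of basis. The identity and $\tau_v$ are basis independent. The basis therefore needs to be changed and restored only on the at most $2m_j$ endpoints of those edges. Each single-qubit change has degree one in $\varphi_j^0$ or $\varphi_j^1$. The total degree is at most $m_j+4m_j$. ∎

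**Lemma 7.** For a suitable $c_1>0$ depending only on $d$, the weights in Eq. (1) satisfy

$$\mathbb E\exp\Big(\sum_js_jm_j\Big)\le4 .$$

*Proof.* Given $\Lambda_j$, the number of its unmarked vertices is binomial with $|\Lambda_j|$ trials and parameter $\mu$. The variable $m_j$ is an independent binomial with at most $d|\Lambda_j|$ trials and parameter $\nu_j$. The size of $\Lambda_{j-1}$ is at most the first number plus $2m_j$. For $y\ge0$, it follows that

$$\mathbb E\big[e^{s_jm_j}(1+y)^{|\Lambda_{j-1}|}\,\big|\,\Lambda_j\big]\le\Big[(1+\mu y)\big(1+\nu_j(e^{s_j}(1+y)^2-1)\big)^d\Big]^{|\Lambda_j|}.$$

Let $\kappa_j=\nu_j(e^{s_j}-1)$. If $y\le1$, then $\nu_j(e^{s_j}(1+y)^2-1)\le4\kappa_j+3\nu_jy$. If also $\kappa_j\le1$, the expression in square brackets on the right is at most

$$1+(\mu+C_2\nu_j)y+C_2\kappa_j$$

for some $C_2\ge1$ depending only on $d$.

Define $y_0=0$ and $y_j=(\mu+C_2\nu_j)y_{j-1}+C_2\kappa_j$. Provided all $y_j\le1$, induction on $j$ gives

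$$\mathbb E\Big[\exp\Big(\sum_{i\le j}s_im_i\Big)\,\Big|\,\Lambda_j\Big]\le(1+y_j)^{|\Lambda_j|}.$$

The case $j=p$ is then the claim, since $|\Lambda_p|=2$.

To check the proviso, take $c_1=1/(2C_2d^2)$. Then $C_2\nu_l\le q(k_l+1)$, so $\mu+C_2\nu_l\le e^{q(k_l-5)}$. Hence

$$y_j\le\sum_{i\le j}C_2\kappa_i\exp\Big(q\sum_{l=i+1}^jk_l-5q(j-i)\Big).$$

If $i$ is loud, then $C_2\kappa_i\le2C_2s_i\le qe^{-qN}$, and the inner sum is at most $N$. If $i$ is quiet, then $C_2\kappa_i\le C_2d^2c_1q\le q$. In that case the inner sum is at most $j-i$, because it vanishes when $j-i\le N$. Either way, the $i$-th term is at most $qe^{-4q(j-i)}$. Thus $y_j\le q/(1-e^{-4q})\le1$. ∎

*Proof of Lemma 2.* By Lemma 7 and Markov's inequality, $\sum_js_jm_j>L$ has probability at most $4e^{-L}$. Discarding these histories changes each edge correlation by at most $4e^{-L}$, uniformly on the cell. By Lemma 6, the remaining frequencies satisfy Eq. (2). The space $\mathcal V_{\mathbf k}$ contains the constants, so summing over edges gives an approximation to $\tilde f_q$ in $\mathcal V_{\mathbf k}$. Its error is at most $2|E|e^{-L}\le dn\,e^{-L}$. ∎

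## Appendix E: Proof of Theorem 2

**Theorem 2 (Formal).** Let $G$ have degrees between $1$ and $d$. Let $q\in(0,1/8]$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and define $L$ and $\alpha$ by Eq. (3). For every $p\ge1$, Algorithm 1 makes at most

$$\big(1+\sigma^2/\epsilon^2\big)\ln(2/\delta)\,e^{160\alpha L}$$

evaluations. With probability at least $1-\delta$, its output has optimization error at most $\epsilon$.

For $q\ge(\ln n)^{-1/100}$, we have $L=O(\log(n/\epsilon))$ and $\alpha\le1/100+o(1)$. For fixed $q$, we have $\alpha=O(\log\log L/\log L)$. These give the informal statement.

### 1. Outline of the Proof Procedure

Lemma 8 bounds the number of cells and the dimension of each feature space. The choice of points ensures that interpolation amplifies errors by at most twice that dimension. The error in Lemma 2 is small enough to absorb this factor. All estimates below use $L\ge L_0$.

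### 2. Proof Details

**Lemma 8.** Suppose $p\le L/q$, with the parameters of Eq. (3). Then $\eta\le c_1q^3/2$, there are at most $e^{\alpha L}$ cells, and

$$\dim\mathcal V_{\mathbf k}\le e^{51\alpha L}\le e^{0.6L}.$$

*Proof.* Since $q\ge L^{-1/100}$,

$$c_1q^3/\eta\ge L^{1/10},\qquad N\le CL^{3/100+2/7},\qquad\frac{\ln\ln L}{\ln L}\le\alpha\le\frac1{100}+\frac{\ln\ln L}{\ln L}.$$

These imply the condition on $\eta$, the bound $(p+1)^N\le e^{\alpha L}$, and $51\alpha\le0.6$.

The number of frequencies in Eq. (2) is at most

$$\sum_{\xi\in\mathbb Z^{3p}}\exp\Big(10\alpha\Big(5L-\sum_js_j\|\xi_j\|_1\Big)\Big)=e^{50\alpha L}\prod_j\coth^3(5\alpha s_j).$$

For a quiet round, $e^{-10\alpha s_j}\le L^{-\alpha}=q/\ln L$, so $\ln\coth(5\alpha s_j)\le3q/\ln L$. The quiet rounds contribute at most $9L/\ln L$ to the logarithm of the product.

For a loud round, $\coth z\le1+1/z$ gives $\ln\coth(5\alpha s_j)\le N+C\ln L$. The loud rounds contribute at most $3N(N+1)(N+C\ln L)\le CL^{0.95}$. The two contributions total at most $\alpha L$. ∎

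*Proof of Theorem 2.* If $p>L/q$, Theorem 1 gives $|A|\le Cne^{-8L}\le\epsilon/2$ everywhere, so any output succeeds. Assume $p\le L/q$.

By Lemma 8, the algorithm chooses at most $e^{52\alpha L}$ points. Multiplying by $r$ gives the stated number of evaluations. By the subgaussian tail bound and a union bound, with probability at least $1-\delta$ every average is within $\epsilon e^{-51\alpha L}/16$ of its true value. Assume this event.

Fix a cell and let $R=\dim\mathcal V_{\mathbf k}$. The supremum in step 2 is positive and finite because the basis functions are linearly independent and bounded. Let $\psi_i\in\mathcal V_{\mathbf k}$ equal $1$ at $\theta_i$ and $0$ at the other chosen points. By Cramer's rule, $\psi_i(\theta)$ is the determinant with $\theta_i$ replaced by $\theta$, divided by the chosen determinant. Hence $|\psi_i|\le2$ on the cell.

Interpolation reproduces the function $g$ of Lemma 2 exactly. Using $dn\le\epsilon e^{L/4}$, we obtain

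$$\sup_{\Omega_{\mathbf k}}|\hat f_{\mathbf k}-\tilde f_q|\le(1+2R)\,dn\,e^{-L}+\frac\epsilon8\le3\epsilon e^{-0.15L}+\frac\epsilon8\le\frac\epsilon4 .$$

Since $N\eta^2\ge S_*$, Theorem 1 places a global maximum point in some cell. The supremum in step 4 is therefore at least $\max\tilde f_q-\epsilon/4$. The returned point has true value at least $\max\tilde f_q-\epsilon/4-\epsilon/2-\epsilon/4$. ∎

*Proof of Corollary 1.* Now choose a fixed rational $\eta\le c_1q^3/2$ and $N=\lceil S_*/\eta^2\rceil$. All weights in Eq. (1) are then bounded below by a positive constant. By Lemmas 6 and 7, for some $K=O(\log(n/\epsilon))$, discarding histories with $\sum_jm_j>K$ changes the objective by at most $\epsilon/8$ on each cell. Every retained history has $|\Lambda_j|\le2K+2$ for all $j$.

For the first claim, choose a cell containing $\theta$, and sample a uniformly random edge and its history. Return $0$ if the history is discarded. Otherwise compute $g_{\mathcal H}(\theta)$ using matrices on $O(K)$ qubits. Each sample takes polynomial time and lies in $[-1,1]$. By Hoeffding's inequality, $O(n^2/\epsilon^2)$ samples give the required estimate with high constant probability.

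For the second claim, Theorem 1 lets us assume $p=O(K)$, since otherwise any output succeeds. A retained history is specified by at most $K$ open edges and at most $2K+2$ departures of vertices from the support. Each event has $p$ possible rounds and $O(K)$ possible locations. There are thus $K^{O(K)}$ retained histories per edge, each with an explicit rational probability.

Fix a cell and the parities of $h_1,\dots,h_p$, for which there are $2^{O(K)}$ choices in total. Summing over edges and histories produces the truncated objective in time $nK^{O(K)}$. It is a rational polynomial of degree $O(K^2)$ in the $4p$ sines and cosines of the $x_j$ and $\beta_j$. The domain is described by $O(p)$ polynomial constraints. The endpoints $|x_j|=\pi/2$ may be included by continuity.

Renegar's algorithm [23] decides the real feasibility of $s$ polynomial constraints of degree at most $\Delta$ in $w$ variables in time $(s\Delta)^{O(w)}$, times a polynomial in the coefficient bit length. Each decision here costs $K^{O(K)}$. Bisect on the value to find a feasible level within $\epsilon/4$ of the largest truncated value. Then bisect on each variable to locate a point attaining that level, to accuracy $\epsilon/\mathrm{poly}(n,p)$. The partial derivatives of $\tilde f_q$ are $O(n^2)$, so this accuracy can be chosen to lose at most a further $\epsilon/4$. The total error is below $\epsilon$, and the running time is $nK^{O(K)}=(n/\epsilon)^{O(\log\log(n/\epsilon))}$. ∎
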